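# Validating symmetric networks under uncertain demands and failures within an $O(f\log^3 n)$ factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Validating a network design requires a bound on its maximum link utilization (MLU) over all demands and failures of interest, when traffic is rerouted optimally in each scenario. Chang, Rao and Tawarmalani gave a linear relaxation for $f$ link failures that is at least as tight as R3, and asked whether it is always exact. We show that it can overestimate the worst case by an arbitrary factor, even on six nodes.

We then give a bound with a guaranteed ratio. It applies to every *symmetric* network (links come in opposite pairs of equal capacity) that stays connected under any $f$ failures. For such a network on $n$ nodes, we compute in polynomial time one list of failure scenarios that determines the worst-case MLU of *every* demand matrix within a factor $O(f\log^3 n)$. Failures and an explicitly given polytope of demands can therefore be validated together. The factor $f$ comes only from a single-commodity subproblem: lists of polynomial size with factor $O(\log^3 n)$ exist for every $f$. Without symmetry, no list of polynomial size achieves a factor polynomial in $f$ and $\log n$.

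## 1 Introduction

A wide-area network is usually required to carry its traffic after any $f$ of its $m$ links fail. Each failure scenario can be checked with a linear program (LP), but there are $\binom mf$ scenarios, and the check must be repeated for every demand of interest.

Chang, Rao and Tawarmalani [1] replaced this enumeration, for a given demand, by one LP derived from the first level of the Reformulation-Linearization Technique (RLT) [3]. Their guarantee for failures is comparative: the LP is at least as tight as R3 [2] whenever R3 gives a valid bound [1, Prop. 4]. The LP was exact in all their failure experiments, and they left open whether this always holds.

A comparative guarantee does not limit the distance between a bound and the true worst case. The closest such limit we know for general capacities follows from work of Chuzhoy et al. on multi-route sparsest cuts [4]. It concerns one demand matrix, and it needs either time exponential in $f$ or scenarios with $O(f\log n)$ failed links.

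This paper makes three contributions. All networks are assumed to stay connected under $f$ failures.

- **A bound with a guaranteed ratio.** For symmetric networks with arbitrary capacities, we compute in polynomial time an upper bound on the worst-case MLU and a scenario with at most $f$ failures. The two are within a factor $O(f\log^3 n)$ of each other. The result holds jointly over failures and a polytope of demands (Theorem 1). To our knowledge, no polynomial-time ratio polynomial in $f$ and $\log n$ was known, even for one general demand matrix.
- **A reduction to one commodity.** Any $\rho$-approximation for single-commodity flow interdiction gives the factor $O(\rho\log^3 n)$ on symmetric networks. Interdiction is a special case of validation, so the reduction loses at most $O(\log^3 n)$.
- **An answer to the question of [1].** The first-level RLT is exact for $f=1$. Its gap is unbounded for every $f\ge2$, and on symmetric networks for every $f\ge3$ (Proposition 3).

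All proofs are in the Appendix.

## 2 Motivation

**Trusting a negative answer.** An upper bound below 1 certifies a design. An upper bound above 1 may reflect either a weak network or a weak relaxation. With a guaranteed ratio, a sufficiently large bound comes with a scenario that really overloads the network.

**Reusing work across demands.** Traffic forecasts change more often than topologies. Our list of scenarios depends only on the topology, the capacities and $f$, so it serves every forecast.

**Symmetric capacities.** Full-duplex links make a network symmetric. We allow different link pairs to have unrelated capacities, demands to be asymmetric, and the two directions of a pair to fail separately.

## 3 Formalizing validation

### 3.1 The validation problem

A network has a set $V$ of $n\ge2$ nodes and a set $E$ of $m$ directed links with positive rational capacities $c_e$. Parallel links are allowed. The integer $f\ge1$ is part of the input. As in [1], the network remains strongly connected after any $f$ links are removed.

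For a demand matrix $d\ge0$ and a set $Z$ of failed links, let $U(d,Z)$ be the least MLU of a multi-commodity flow that routes $d$ on $E\setminus Z$. For a nonempty compact set $X$ of demand matrices, the validation problem asks for
$$F^*(X)=\max_{d\in X}\ \max_{|Z|\le f}U(d,Z).$$

A network is *symmetric* if its links can be partitioned into pairs with opposite directions and equal capacities. We then write $G$ for the undirected multigraph with one edge per pair.

### 3.2 Cuts and interdiction

For $S\subseteq V$, let $\partial S$ be the set of edges of $G$ with exactly one end in $S$. For edge weights $w$, put $w(S)=\sum_{e\in\partial S}w_e$. Let $r_g(S)$ be the capacity of $\partial S$ after its $g$ largest edges are removed, and write $r=r_f$. A *cut* is a nonempty proper subset of $V$. Our connectivity assumption gives $r(S)>0$ for every cut.

Let $d(S)$ be the total demand from $S$ to $V\setminus S$. The scenario $Z_S$ that fails the $f$ largest links leaving a cut $S$ satisfies
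$$U(d,Z_S)\ \ge\ d(S)/r(S). \tag{1}$$

In the *interdiction problem*, we are given an undirected capacitated multigraph and two terminals. The goal is a cut that separates the terminals and minimizes $r$. This is also called the $(f+1)$-route $s$–$t$ cut problem.

### 3.3 The first-level RLT

Let $K$ be the cone of arrays $(v_{it})_{i,t\in V}$ satisfying
$$v\ge0,\qquad v_{tt}=0,\qquad v_{it}\le v_{ij}+v_{jt}\quad\text{for all } t\in V,\ \langle i,j\rangle\in E.$$
For a link $e=\langle i,j\rangle$, write $v_e=v_{ij}$. For one demand matrix $d$, the relaxation of [1, §4.2] is
$$
\begin{aligned}
\mathrm{RLT}=\max\ &\textstyle\sum_{i,t}d_{it}v_{it}\\
\text{s.t. }\ &v^e\in K,\quad v-v^e\in K\qquad(e\in E),\\
&\textstyle\sum_e v^e=fv,\qquad \sum_e c_e\,(v_e-v^e_e)=1 .
\end{aligned}\tag{2}
$$
The array $v^e$ linearizes the product of $v$ with the failure indicator of $e$. The indicators themselves share no constraint with these arrays, so we omit them.

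## 4 Making validation provably accurate

### 4.1 The guarantee

For a family $\mathcal C$ of cuts, define
$$L(X)=\max_{C\in\mathcal C}\ \max_{d\in X}\ \frac{d(C)}{r(C)} .$$
Below, $\alpha=O(\log n)$ is the factor in Räcke's theorem, which we state in §4.2.

**Theorem 1.** *Consider a symmetric network that stays strongly connected under any $f$ link failures. Suppose a $\rho$-approximation algorithm for interdiction is given. Using polynomially many calls to it and polynomial additional time, one can compute a family $\mathcal C$ of cuts, independent of the demands, such that for every $X$,*
$$L(X)\ \le\ \max_{C\in\mathcal C}\max_{d\in X}U(d,Z_C)\ \le\ F^*(X)\ \le\ 168\,\rho\,\alpha^3\,L(X).$$
*In particular:*

*(a) a family with factor $\beta=336(f+1)\alpha^3=O(f\log^3n)$ can be computed in polynomial time;*

*(b) a family of polynomial size with factor $O(\log^3 n)$ exists.*

*The degrees of these polynomials do not depend on $f$.*

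If $X$ is a polytope given by an explicit linear system, possibly with auxiliary variables, then evaluating $L(X)$ takes one LP per cut. Both demand models of [1, §4.3] have this form.

### 4.2 Constructing the cuts

We use two known tools.

**Räcke's theorem** ([8], in the form given in [9, §15.2]). *There is a function $\alpha=\alpha(n)=O(\log n)$, with $\alpha\ge1$, for which the following holds. Given a connected undirected graph on $V$ with positive weights $w$, one can compute in polynomial time a probability distribution $(p_T)$ on polynomially many trees with vertex set $V$. Each tree edge $a$ comes with a path $P_a$ in the graph that joins its ends, and*
$$\sum_T p_T\sum_{a\in T:\ e\in P_a}w(C_a)\ \le\ \alpha\,w_e\qquad\text{for every graph edge } e. \tag{3}$$
*Here $C_a$ is either component of $T-a$.*

When applying this theorem, we merge parallel edges by adding their weights.

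The second tool is an approximation for interdiction. Guarantees of this kind appear in [7] and [4, Thm. 1.6]. We include a short proof of the version we need.

**Proposition 1.** *Let $g\ge f$, and consider an interdiction instance with optimum $\mathrm{OPT}>0$. In polynomial time one can find a cut $W$ that separates the terminals and satisfies*
$$r_g(W)\le\frac{2(g+1)}{g+1-f}\,\mathrm{OPT}.$$
*In particular, $g=f$ gives $\rho=2(f+1)$.*

The family $\mathcal C$ is built in four steps.

**Step 1: Truncate capacities.** For each scale $\tau=2^jc_{e'}$, where $e'\in E$ and $0\le j\le\lceil\log_2m\rceil$, apply Räcke's theorem to $G$ with weights
$$w_e=\min\{c_e/\tau,\ 1/f\}.$$

**Step 2: Add subtrees.** Root each resulting tree $T$. Let $C_u$ consist of node $u$ and its descendants, and add $C_u$ to $\mathcal C$ for every non-root $u$. Order $V$ by a depth-first preorder of $T$, so that every $C_u$ is an interval.

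**Step 3: Separate pairs of intervals.** A *tie of strength $x$* consists of $2f$ parallel edges of capacity $x/f$. Its total capacity is $2x$, and at least $x$ survives any $f$ deletions.

For each tree $T$ and each ordered pair $I,J$ of disjoint nonempty intervals, form a graph $H(T,I,J)$ from $G$ by adding terminals $\sigma$ and $\omega$. Treat each $u\in I$ as follows.

- If $C_u\not\subseteq I$, merge $u$ into $\sigma$.
- If $C_u\subseteq I$, give $u$ a tie of strength $r(C_u)$. The tie goes to the parent $p$ of $u$ if $C_p\subseteq I$, and to $\sigma$ otherwise.

Treat $J$ in the same way, with $\omega$ in place of $\sigma$. Run the interdiction algorithm on $H(T,I,J)$. Add to $\mathcal C$ the set of nodes of $V$ on the side of $\sigma$, unless this set is $\emptyset$ or $V$.

**Step 4: Add complements.** Close $\mathcal C$ under complementation.

### 4.3 Why these cuts suffice

A set *separates* a pair of nodes if it contains exactly one of them. A list of cuts *covers* a collection of pairs if every pair is separated by some cut in the list. The *cost* of a list is the sum of $r(C)$ over its entries.

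**Proposition 2.** *For every cut $S$, the pairs separated by $S$ are covered by a list of members of $\mathcal C$ of cost at most $84\rho\alpha^2\,r(S)$.*

At the right scale, $S$ is a symmetric difference of subtrees whose total weight is $O(\alpha)$. Subtrees of weight at most 1 are cheap after $f$ failures and can be used directly. A heavier subtree may remain arbitrarily expensive, which is why truncation alone needs extra failures.

However, there are only $O(\alpha)$ heavy subtrees. We show that the pairs still uncovered lie between $O(\alpha)$ intervals, and that on each of these intervals $S$ is constant except on light subtrees. The ties charge for exactly these exceptions. Hence $S$ itself is a cheap solution to the corresponding instances of Step 3.

Theorem 1 follows because Proposition 2 bounds the demand across every cut, and Räcke's theorem turns such bounds into a routing.

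### 4.4 Comparison with earlier bounds

**RLT and R3.** The next result answers the question raised in [1, §6.1].

**Proposition 3.** *For $f=1$, we have $\mathrm{RLT}=F^*$. For each $f\ge2$, the ratio $\mathrm{RLT}/F^*$ is unbounded on networks that have $f+3$ nodes and one demand pair, and stay strongly connected under any $f$ failures. For $f\ge3$, these networks can be taken to be symmetric.*

For a symmetric network and one demand matrix, the polynomial-time bound $B=\min\{\mathrm{RLT},\beta L\}$ satisfies
$$F^*\ \le\ B\ \le\ \min\{\mathrm{RLT},\ \beta F^*\}.$$
Thus $B$ retains the guarantee of [1, Prop. 4] against R3, and adds a guarantee against the true optimum. By Proposition 3, it can be smaller than RLT by an arbitrary factor.

**Multi-route sparsest cut.** Minimizing $r(S)/(d(S)+d(V\setminus S))$ is the non-uniform $(f+1)$-route sparsest cut problem. Chuzhoy et al. approximate it either in time $n^{O(f)}$, or within $O(\log n)$ while deleting $O(f\log n)$ edges [4, Thms. 2.1 and 2.2]. The second guarantee gives no ratio relative to $F^*$, because one extra failure can raise the MLU arbitrarily.

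On $(f+1)$-edge-connected graphs, Propositions 1 and 2 show that the best member of $\mathcal C$ is an $O(f\log^2n)$-approximation. It is found in polynomial time and deletes only $f$ edges.

## 5 Synthesis and generalizations

In this section the network satisfies the assumptions of Theorem 1.

### 5.1 Augmenting capacities

Suppose capacity can be added equally to both directions of each link pair, at a given price per unit.

**Proposition 4.** *Let $X$ be an explicitly given rational polytope, and let $\Gamma$ be a budget. In polynomial time one can either conclude that no augmentation of cost at most $\Gamma$ achieves $F^*(X)\le1$, or find one of cost at most $\Gamma$ with $F^*(X)\le\beta$.*

### 5.2 Allowing slightly larger scenarios

The factor $f$ disappears if the listed scenarios may fail a few more links.

**Proposition 5.** *Let $0<\varepsilon\le1$ and $g=\lfloor(1+\varepsilon)f\rfloor$. Suppose the network stays strongly connected under any $g$ failures. In polynomial time one can list scenarios of at most $g$ failures such that, for every $d$, the value $F^*(\{d\})$ is at most $O(\varepsilon^{-1}\log^3n)$ times the largest MLU of $d$ over the list.*

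## 6 Limits of the approach

**Dependence on $f$.** For a unit demand from $s$ to $t$, the max-flow min-cut theorem shows that $1/F^*$ is the interdiction optimum. A procedure that finds near-worst scenarios therefore approximates interdiction. Our connectivity assumption does not help, since it can be met by adding edges of negligible capacity.

Guruganesh, Sanità and Swamy [5] showed that, for some constant $\varepsilon_0>0$, an $O(f^{\varepsilon_0}\operatorname{polylog} n)$-approximation for interdiction would improve on the known algorithms for Densest $k$-Subgraph. Removing the polynomial dependence on $f$ from Theorem 1(a) faces the same obstacle.

**Symmetry.** No analogue of Theorem 1 holds for all directed networks, even with unlimited time to choose the list.

**Proposition 6.** *Fix positive integers $a$ and $b$. For all large $f$, there is a directed network with $n=O(f^{3a})$ nodes that stays strongly connected under any $f$ failures and has the following property. For every list of at most $m^b$ scenarios of at most $f$ failures, some demand matrix has a worst-case MLU that is $\Omega(f^a)$ times its largest MLU over the list.*

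**Practical use.** Our results are worst-case guarantees, and we report no experiments. The constants and the size of $\mathcal C$ are not optimized. On the instances where [1] found RLT to be exact, $B$ simply equals RLT.

## 7 Related work

R3 [2] certifies networks through link-based protection, and [1] strengthens this approach with RLT. Lancet [10] and PCF [11] develop further protection schemes with congestion guarantees. Chandra and Tawarmalani [12] relate affine and polynomial policies to relaxation hierarchies. We know of no bound in this line of work on the ratio to optimal rerouting for general $f$.

Flow interdiction has been studied through bicriteria algorithms [7], approximation and hardness [6], and multi-route cuts [4, 5]. The truncation in Step 1 is taken from the proof of [4, Thm. 2.2]. Räcke trees with capped capacities have also been used in survivable network design [13, 14]. Charging for misplaced nodes through edges to a terminal is a standard device [15], and our ties arrange such charges along a tree. The new ingredient is the decomposition into intervals behind Proposition 2, which preserves the failure budget and does not depend on the demands.

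Without failures, Räcke's theorem already gives a demand-independent family of cuts with factor $O(\log n)$. Such families are known as congestion approximators [16], and Theorem 1 provides one that accounts for all sets of $f$ failures. For demand polytopes, a constant factor is NP-hard to achieve even without failures [17].

## 8 Conclusions

The first-level RLT is exact for one failure, but has no approximation guarantee in general. On symmetric networks that survive $f$ failures, one efficiently computable list of scenarios validates all demands within a factor $O(f\log^3n)$. Any better algorithm for single-commodity interdiction improves this factor. We leave open the best power of $\log n$, and the gap of RLT on symmetric networks when $f=2$.

## A Appendix

### Proof of Proposition 1

Let the instance have $m'$ edges. If $e$ is the largest surviving edge of an optimal cut, then $c_e\le\mathrm{OPT}\le m'c_e$. Consider the values $\theta=2^jc_e/(g+1-f)$, over all edges $e$ and all $1\le j\le\lceil\log_2m'\rceil+1$. One of them satisfies
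$$\mathrm{OPT}<(g+1-f)\theta\le2\,\mathrm{OPT}.$$

For this $\theta$, compute a minimum cut $W$ between the terminals under the weights $\min\{c_e,\theta\}$. An optimal interdiction cut has weight at most $f\theta+\mathrm{OPT}<(g+1)\theta$, so $W$ also has weight below $(g+1)\theta$.

Hence at most $g$ edges across $W$ have capacity $\theta$ or more. Each other edge has weight equal to its capacity. It follows that $r_g(W)<(g+1)\theta$, which gives the stated bound. The algorithm tries all values of $\theta$ and returns the best cut. ∎

### Proof of Proposition 2

**Step A: Auxiliary cuts give covers.** We first show that for every $T,I,J$, the pairs in $I\times J$ have a cover from $\mathcal C$ of cost at most $\rho\cdot\mathrm{OPT}(H(T,I,J))$.

Let $S'\subseteq V$ be the side of $\sigma$ in the cut returned by the algorithm. List $S'$, unless it is $\emptyset$ or $V$. Also list $C_u$ for every node $u$ whose tie is cut. After any $f$ deletions, the edges of $G$ across this cut retain capacity at least $r(S')$, and each cut tie retains at least its strength. So the cost of the list is at most the interdiction value of the returned cut.

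Now take $u\in I$ and $u'\in J$. If $u\in S'$ and $u'\notin S'$, then $S'$ separates them. If $u\notin S'$, then $u$ was not merged into $\sigma$, and a path of ties leads from $u$ through its ancestors to $\sigma$. One of these ties is cut. Its subtree contains $u$ and lies inside $I$, so it separates $u$ from $u'$. The case $u'\in S'$ is symmetric.

The same argument applies to every cut between the terminals. Since a cover is nonempty, $\mathrm{OPT}(H(T,I,J))>0$, as Proposition 1 requires.

**Step B: Choosing a scale and a tree.** Fix a cut $S$. If $e'$ is the largest surviving edge of $\partial S$, then $c_{e'}\le r(S)\le mc_{e'}$. So some scale satisfies $r(S)\le\tau\le2r(S)$. At this scale,
$$w(S)\le f\cdot\frac1f+\frac{r(S)}\tau\le2 .$$

For a tree $T$ of this scale, let $\mathcal K$ consist of the subtrees $C_u$ such that $S$ separates $u$ from its parent. The path of each such tree edge meets $\partial S$. Summing (3) over $\partial S$ therefore shows that some tree satisfies
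$$\sum_{C\in\mathcal K}w(C)\le\alpha\,w(S)\le2\alpha .$$

Fix this tree. Replacing $S$ by its complement if necessary, assume that the root is outside $S$. Then a node is in $S$ exactly when it lies in an odd number of members of $\mathcal K$. Any two members are nested or disjoint.

Call $C\in\mathcal K$ *heavy* if $w(C)>1$, and *light* otherwise. The number $k$ of heavy members is at most $2\alpha$.

If $C$ is light, then at most $f$ edges of $\partial C$ have weight $1/f$, and every other edge has $c_e=\tau w_e$. Thus $r(C)\le\tau w(C)$, and
$$\sum_{C\text{ light}}r(C)\le2\alpha\tau\le4\alpha\,r(S). \tag{4}$$

Put all light members in the cover. Call a pair *remaining* if it is separated by $S$ but by no light member.

**Step C: Blocks.** Call a light member *outer* if it contains a heavy member, and *inner* otherwise. Split the order on $V$ between two consecutive nodes whenever a heavy or outer member separates them. Call the resulting intervals *blocks*.

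Each block is contained in, or disjoint from, each heavy or outer member. A block is *odd* or *even* according to the number of heavy and outer members that contain it.

Every inner member $C$ lies within one block. Otherwise a heavy or outer member $C'$ would separate two nodes of $C$. That would force $C'\subseteq C$, and $C$ would contain a heavy member.

Let $\mathcal Q$ consist of $V$ and the outer members. It forms a rooted tree under inclusion. We use three further terms.

- The *home* of a block or of a heavy member is the smallest set in $\mathcal Q$ that contains it.
- A set in $\mathcal Q$ is *marked* if it is the home of a heavy member. At most $k$ sets are marked.
- A block is *active* if its home is marked.

*Claim 1. Every remaining pair has one node in an odd active block and the other in an even active block.*

The two nodes lie in the same light members, and $S$ separates them. So their blocks have opposite parities, and some heavy member $C$ separates them.

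The two blocks also have the same home $Q$. The set $Q$ meets $C$ and is not contained in it, so $C\subseteq Q$. Any set in $\mathcal Q$ that contains $C$ contains one of the two nodes, and therefore contains $Q$. Thus $Q$ is the home of $C$, and it is marked. This proves Claim 1.

*Claim 2. There are at most $4k$ active blocks.*

We first show that the marked sets have at most $k$ children in $\mathcal Q$ altogether. Each such child is outer, so it contains a heavy member and also the home of that member. Assign to each child a maximal marked set contained in it, possibly the child itself.

This assignment is injective. If two distinct children received the same set $M$, they would be nested, say $Q'\subsetneq Q''$. The parent of $Q'$ would then be a marked subset of $Q''$ strictly containing $M$. This contradicts the maximality of $M$ in $Q''$.

Next, consider a block with marked home $Q$, and let $u$ be its first node. Suppose $u$ is not the first node of $Q$. Then its predecessor lies in $Q$, and some heavy or outer member $C\subsetneq Q$ separates the two nodes. There are two cases.

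- $C$ is contained in a child $Q'$ of $Q$. Since $u\notin Q'$, the predecessor lies in $C\subseteq Q'$. So $u$ immediately follows $Q'$.
- $C$ is contained in no child of $Q$. Then $C$ is heavy with home $Q$, and $u$ either starts $C$ or immediately follows it.

The number of blocks with home $Q$ is therefore at most
$$1+\#\{\text{children of }Q\}+2\,\#\{\text{heavy members with home }Q\}.$$
Summing over marked $Q$ gives at most $k+k+2k$. This proves Claim 2.

**Step D: The auxiliary instances are cheap.** Let $I$ be an odd block and $J$ an even block. We show that
$$\mathrm{OPT}(H(T,I,J))\ \le\ r(S)+2\sum_{\substack{C\text{ inner}\\ C\subseteq I\text{ or }C\subseteq J}}r(C). \tag{5}$$

Place $\sigma$ with $S$ and $\omega$ with $V\setminus S$. Let $\nu(u)$ be the number of inner members containing $u$, and put $\nu(\sigma)=\nu(\omega)=0$. By the parities of $I$ and $J$, a node $u\in I\cup J$ is on the side of its own terminal exactly when $\nu(u)$ is even.

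Take $u\in I$. Every inner member containing $u$ contains $C_u$ and lies inside $I$. If $C_u\not\subseteq I$, it follows that $\nu(u)=0$, so our placement respects the merging of $u$ into $\sigma$.

If $C_u\subseteq I$, let $p$ be the parent of $u$. The other end of the tie of $u$ is either $p$ or $\sigma$. In the second case $C_p\not\subseteq I$, so no inner member strictly contains $C_u$. In both cases, the values of $\nu$ at the two ends differ by 1 if $C_u$ is an inner member, and are equal otherwise. So the tie is cut exactly when $C_u$ is an inner member.

The same reasoning applies to $J$. Deleting the $f$ largest edges of $\partial S$ now gives (5).

**Step E: Total cost.** For every odd active block $I$ and even active block $J$, add the cover of $I\times J$ from Step A. By Claim 1, all remaining pairs are now covered.

By Claim 2 there are at most $8\alpha$ active blocks. So there are at most $16\alpha^2$ pairs $(I,J)$, and each block occurs in at most $8\alpha$ of them. By (4) and (5), the whole cover costs at most
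$$4\alpha\,r(S)+\rho\left(16\alpha^2+2\cdot8\alpha\cdot4\alpha\right)r(S)\ \le\ 84\rho\alpha^2\,r(S).\qquad∎$$

### Proof of Theorem 1

There are $O(m\log m)$ scales, polynomially many trees per scale, and at most $n^4$ interval pairs per tree. Each auxiliary graph has $O(m+nf)$ edges, and $f<m$. This gives the claimed running time and the polynomial size of $\mathcal C$.

The first inequality is (1), and the second holds by definition. For the third, fix $d\in X$ and write $L=L(X)$. Let $\bar d(S)=d(S)+d(V\setminus S)$ be the total demand of the pairs separated by $S$.

Since $\mathcal C$ is closed under complementation, $\bar d(C)\le2L\,r(C)$ for all $C\in\mathcal C$. Summing over the cover from Proposition 2 gives, for every cut $S$,
$$\bar d(S)\le168\rho\alpha^2L\,r(S). \tag{6}$$

Let $Z$ be a set of at most $f$ failed links. Obtain $G'$ from $G$ by deleting every edge that has a failed direction, and write $c'$ for its capacities. Then $c'(S)\ge r(S)>0$ for every cut $S$, so $G'$ is connected.

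Apply Räcke's theorem to $(G',c')$. Route a fraction $p_T$ of each demand along its path in $T$, replacing each tree edge $a$ by $P_a$. By (6), the traffic on $a$, in both directions together, is
$$p_T\,\bar d(C_a)\le168\rho\alpha^2L\,p_T\,c'(C_a).$$

Split traffic among parallel edges in proportion to capacity. By (3), each edge $e$ of $G'$ then carries at most $168\rho\alpha^3L\,c_e$. The same bound holds for each of its two links, so $U(d,Z)\le168\rho\alpha^3L$.

Part (a) follows from Proposition 1. Part (b) follows by solving each interdiction instance exactly. ∎

### Proof of Proposition 3

**One failure.** If $y\in K$, then $y_{it}$ is at most the $y$-length of any path from $i$ to $t$. Summing over the paths of an optimal routing that avoids a link $e'$ gives
$$\sum_{i,t} d_{it}y_{it}\le F^*\sum_{e\ne e'}c_ey_e .$$

Apply this to $y=v^{e'}$ and sum over $e'$. For $f=1$ we have $\sum_{e'}v^{e'}=v$, so
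$$\sum_{i,t} d_{it}v_{it}\le F^*\sum_ec_e(v_e-v^e_e)=F^*.$$
Thus $\mathrm{RLT}\le F^*$. The reverse inequality holds because (2) is a relaxation.

**The network for $f\ge2$.** Take the complete directed graph on nodes $s$, $t$ and $f+1$ *relays*, with a unit demand from $s$ to $t$. It stays strongly connected under any $f$ failures.

Call the links $\langle s,u\rangle$ and $\langle u,t\rangle$ *wide*, for every relay $u$. If $f\ge3$, call their reverses wide as well. Wide links have capacity 1, and all other links have capacity $\epsilon$. The network is symmetric when $f\ge3$.

There are $f+1$ link-disjoint wide paths from $s$ to $t$, so $F^*\le1$. Each relay has $h$ wide incoming links and $h$ wide outgoing links, where $h=1$ for $f=2$ and $h=2$ for $f\ge3$. In both cases $h/f\le2/3$.

**A solution of (2).** Let $p,q\ge0$ be vectors supported on the relays, and let $D\ge0$. Define an array $\mu(p,q,D)$ with zero diagonal by
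$$\mu(p,q,D)_{ij}=q_i+p_j+D\cdot[(i,j)=(s,t)]\qquad(i\ne j).$$
For distinct nodes $i,j,l$,
$$\mu_{ij}+\mu_{jl}-\mu_{il}\ \ge\ p_j+q_j-D\cdot[(i,l)=(s,t)].$$
Hence $\mu(p,q,D)\in K$ whenever $p_u+q_u\ge D$ for every relay $u$.

Let $\mathbf 1$ be the indicator vector of the relays, and $\mathbf 1_u$ that of relay $u$. Put $v=\mu(2\cdot\mathbf 1,\,2\cdot\mathbf 1,\,1)$. For a wide link $e$, put
$$v^e=\begin{cases}\mu(2\cdot\mathbf 1_u,\,0,\,0)&\text{if $e$ enters relay }u,\\ \mu(0,\,2\cdot\mathbf 1_u,\,0)&\text{if $e$ leaves relay }u.\end{cases}$$
Then $v^e\in K$, $v-v^e\in K$, and $v^e_e=v_e=2$. These arrays sum to $z=\mu(2h\mathbf 1,\,2h\mathbf 1,\,0)\in K$.

The array $v-z/f$ equals $\mu(\lambda\mathbf 1,\lambda\mathbf 1,1)$ with $\lambda=2-2h/f\ge2/3$, so it lies in $K$. Choose $f$ links between relays and give each of them $v^e=v-z/f$. Give all remaining links $v^e=0$. All cone constraints of (2) now hold, and $\sum_ev^e=fv$.

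Wide links contribute nothing to $\sum_ec_e(v_e-v^e_e)$. The link $\langle s,t\rangle$ contributes $\epsilon$, and every link contributes between 0 and $4\epsilon$. Dividing all arrays by this sum gives a feasible solution of value at least $1/(4n^2\epsilon)$. This value is unbounded as $\epsilon\to0$. ∎

### Proof of Proposition 4

Let $\Pi$ be the polyhedron of augmentations $\delta\ge0$ that cost at most $\Gamma$ and satisfy
$$\sum_{e\in\partial S\setminus Z}(c_e+\delta_e)\ \ge\ \max_{d\in X}d(S)$$
for every cut $S$ and every set $Z$ of at most $f$ edges. Every augmentation within budget that achieves $F^*(X)\le1$ lies in $\Pi$. Each inequality has polynomial encoding length.

Run the ellipsoid method on $\Pi$ [18]. At a query point $\delta$, first check nonnegativity and cost. Then apply Theorem 1(a) to the capacities $c+\delta$.

If $L(X)\le1$, stop and return $\delta$, which has $F^*(X)\le\beta$. Otherwise the maximizing cut, with its $f$ largest edges as $Z$, gives an inequality of $\Pi$ that $\delta$ violates. If no query is accepted, then every answer was a valid separating inequality, and the method concludes in polynomial time that $\Pi$ is empty. ∎

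### Proof of Proposition 5

Make two changes in Step 3. Build a tie of strength $x$ from $2g$ edges of capacity $x/g$, and use Proposition 1 with this $g$. Since $g+1-f>\varepsilon f$, its factor is $\rho\le2(1+1/\varepsilon)$.

A tie still has total capacity $2x$, and now retains at least $x$ after $g$ deletions. Since $r_g\le r$, Step A holds with the cost of a list measured by $r_g$. Steps B–E are unchanged. So the pairs separated by any cut $S$ have a cover with $\sum r_g(C)\le84\rho\alpha^2r(S)$.

Repeating the proof of Theorem 1 gives
$$F^*(\{d\})\le168\rho\alpha^3\max_{C\in\mathcal C}\frac{d(C)}{r_g(C)}.$$
For each $C$, list the scenario that fails the $g$ largest links leaving $C$. Its MLU is at least $d(C)/r_g(C)$. ∎

### Proof of Proposition 6

Let $N=f^3$. Create nodes $y_j,z_j$ for $0\le j\le N$, and nodes $s_A,t_A$ for every $a$-element set $A\subseteq\{1,\dots,N\}$. Add the following links.

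- For each $j\ge1$, one *primary* link $\langle y_j,z_j\rangle$ of capacity $f^a$.
- From $y_0$ to $z_0$, $2f$ *backup* links of capacity $1/f$.
- For each $A$ and each $j\in A\cup\{0\}$, $f+1$ links from $s_A$ to $y_j$ and $f+1$ links from $z_j$ to $t_A$, each of capacity $f^a$.
- Between every ordered pair of nodes, $f+1$ further links. All these links have equal capacity, and their total capacity is 1.

The last group ensures connectivity under $f$ failures. We have $n=O(f^{3a})$, and $m\le f^{6a+2}$ for large $f$.

For an $f$-element set $R\subseteq\{1,\dots,N\}$, let $d^R$ send one unit from $s_A$ to $t_A$ for each $A\subseteq R$. Fail the primary links indexed by $R$. The set
$$\{s_A:A\subseteq R\}\cup\{y_j:j\in R\cup\{0\}\}$$
then has outgoing capacity at most 3. So the worst-case MLU of $d^R$ is at least $\binom fa/3$.

Now consider any scenario of at most $f$ failures, and let $P$ index its failed primary links. A demand with $A\not\subseteq P$ can use a surviving primary link. The other $\binom{|P\cap R|}{a}$ demands can share the surviving backup capacity, which is at least 1. The total demand is at most $f^a$, so the MLU of $d^R$ in this scenario is at most $2^{|P\cap R|}$.

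Choose $R$ uniformly at random, and put $h=(6a+2)b+1$. Then
$$\Pr\big[|P\cap R|\ge h\big]\le\binom fh\Big(\frac fN\Big)^h\le f^{-h}.$$
Since $m^b<f^h$, some $R$ has $|P\cap R|<h$ for every listed scenario. For this $R$, every listed MLU is at most the constant $2^h$, while the worst case is $\Omega(f^a)$. ∎
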